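# Optimizing along an Unknown Markov Chain: I.I.D. Rates and Amortized Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization along one trajectory of an unknown Markov chain with a general state space and hidden states. Known guarantees for this setting multiply the i.i.d. sample complexity by the mixing time. We replace the mixing time by a quantity $\tau_{ess}$ that depends on the transition operator only modulo compact operators. For every uniformly ergodic chain and all small $\epsilon$, $O(\tau_{ess}\epsilon^{-4})$ samples suffice for smooth objectives, with one gradient per sample. Under mean-squared smoothness, $O(\tau_{ess}\epsilon^{-3})$ samples suffice, with two gradients per sample. These bounds have no logarithmic factors, and their constants do not depend on the chain. Hidden Markov models with finitely many regimes, and chains with bounded transition density, have $\tau_{ess}=1$. They are therefore asymptotically as easy as i.i.d. data, however slowly they mix. The bounds are tight for each individual chain of Metropolis type. We also give nearly matching non-asymptotic bounds, in which slow mixing appears only in an additive term of order $\epsilon^{-2}$.

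## 1 Introduction

Data from sensors, users and simulators usually arrive as one dependent stream that cannot be restarted. The standard model for such a stream is a Markov chain, and the standard measure of its dependence is the mixing time $\tau_{mix}$.

With i.i.d. samples, finding an $\epsilon$-critical point takes $\Theta(\epsilon^{-4})$ samples for smooth objectives and $\Theta(\epsilon^{-3})$ under mean-squared smoothness [2, 12]. Along a single trajectory, $\tilde O(\tau_{mix}\epsilon^{-4})$ samples suffice when the noise is bounded [4, 9]. Sun and Wei [20] brought variance reduction to this setting and obtained $O(\tau_{mix}\pi_{min}^{-1/2}\epsilon^{-3})$ for finite chains.

For convex problems the factor $\tau_{mix}$ is unavoidable [10, 15], as it is for estimating a single mean. A non-convex method, however, estimates a long sequence of means. We ask whether it must pay for slow mixing every time, or whether it can learn the slow behavior of the chain once. We show that it can, even when it sees nothing but gradients. Our contributions are as follows.

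- **An asymptotic bound free of the mixing time.** The leading term is at most a numerical constant times $\tau_{ess}$ times the i.i.d. complexity. In particular, one algorithm, given no information about the chain, attains the i.i.d. rate on every uniformly ergodic chain with a compact transition operator. For kernels made of a holding part and a compact part, a matching lower bound holds chain by chain (Corollary 4.7).
- **Non-asymptotic min-max rates.** We define classes $\mathcal M(\tau,H)$ that include chains of bounded mixing time, chains of bounded hitting time, and hidden Markov models. With many queries per sample, their complexity is $\Theta(\tau\epsilon^{-4})+\tilde\Theta(H\epsilon^{-2})$ in the smooth setting and $\Theta(\tau\epsilon^{-3})+\tilde\Theta(H\epsilon^{-2})$ in the mean-squared smooth setting (Theorems 3.1 and 4.3).
- **Estimators for adaptively chosen means.** Both upper bounds come from dimension-free estimators that need only a bound on the stationary variance (Propositions 4.2 and 4.5).

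**Optimization under Markov sampling.** For finite chains with observed states, a table with one gradient per state gives rates of order $\epsilon^{-2}$ [11, 21]. No such table exists in our setting. Peng [16] treats variance reduction on general state spaces, with a power of $\tau_{mix}$ in the leading term. The leading term also carries $\tau_{mix}$ under the Polyak–Łojasiewicz condition [19]. For gradient-free methods, the mixing time can be absorbed by a dimension factor [18].

**Control variates.** Fitting control variates with known means is standard in MCMC [3]. Boyaval and Lelièvre [5] use one integrand at other parameter values as control variates, with independent samples. Our first estimator is a ridge version of Anderson's estimator for monotone missing data [1]. What is new here is that such corrections remove the slow modes of an unknown chain, for adaptive queries in any dimension. The outer loop combines normalized steps [8] with nested gradient differences [12, 23]. The lower bounds adapt the constructions of [2, 6, 11, 20].

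## 2 Problem Formulation

Let $(s_t)$ be a Markov chain on a standard Borel space $\mathcal S$, with kernel $P$, stationary distribution $\pi$ and an arbitrary initial law. Write $\pi f=\int f\,d\pi$ and $\operatorname{Var}f=\pi\|f-\pi f\|^2$. Given a measurable stochastic gradient $g$ with $\pi g(x;\cdot)=\nabla F(x)$, we seek $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. The constants $c,C$ and those hidden in $O(\cdot)$ are numerical.

### 2.1 Function class

The class $\mathcal F(\Delta,L)$ consists of all $F:\mathbb R^d\to\mathbb R$, in any dimension $d$, with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.

### 2.2 Algorithm class

At step $t$, a randomized algorithm chooses at most $M$ points $x$ and receives $g(x;s_t)$ for each. It does not see $s_t$ and cannot return to it. Every step counts as a sample, even if no query is made.

As in [2, 20], an algorithm is *zero-respecting* if its queries and output are supported on coordinates that were nonzero in some earlier gradient. All our algorithms have this property.

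### 2.3 Markov-chain classes

Let $\|\mu\|_{TV}=\sup_A|\mu(A)|$. The mixing time $\tau_{mix}$ is the least $t\ge1$ with $\sup_s\|P^t(s,\cdot)-\pi\|_{TV}\le1/4$. For a finite chain, $\tau_{hit}=\max_{v,w}\mathbb E_v\inf\{t\ge1:s_t=w\}$. For scalar or vector $f$, put
$$V_n(f)=\frac1n\,\mathbb E\Big\|\sum_{t=1}^n(f(s_t)-\pi f)\Big\|^2,\qquad s_1\sim\pi .$$

**Definition 2.1 (Essential time).** Let $\|A\|_{ess}$ be the operator-norm distance from $A$ to the finite-rank operators on $L^2(\pi)$. Define
$$\tau_{ess}=1+\sum_{t\ge1}\|P^t\|_{ess}.$$

Thus $\tau_{ess}=1$ when $P$ is compact. For a reversible chain, $\tau_{ess}=1/(1-\rho_{ess})$, where $\rho_{ess}$ is the essential spectral radius. Finitely many slow eigenvalues do not affect it.

**Definition 2.2 (Two-scale class).** Let $H\ge1$ and $0\le\tau\le H$. We write $P\in\mathcal M(\tau,H)$ if the following hold for every $n\ge1$.

(i) $\big\|\sum_{t=1}^n(P^t(s,\cdot)-\pi)\big\|_{TV}\le H$ for all $s$.

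(ii) There is a measurable $\phi:\mathcal S\to\ell_2$, possibly depending on $n$, with $\|\phi\|^2\le H$ almost surely and
$$V_n(f)\le\tau\,\pi\|f\|^2+\|\pi(f\phi^\top)\|_F^2\qquad\text{for all square-integrable }f.\tag{1}$$

It suffices to check (1) for scalar $f$. The features $\phi$ describe the slow modes, and $\tau$ is the correlation time of the rest. Algorithms are never given $\phi$.

**Proposition 2.3.**

(a) If $\tau_{mix}<\infty$, then $P\in\mathcal M(14\tau_{mix},14\tau_{mix})$ and $\tau_{ess}\le7\tau_{mix}$.

(b) If $\tau_{mix}<\infty$, then $P\in\mathcal M(2\tau_{ess},H)$ for some finite $H$.

(c) If also $P(s,\cdot)\le\beta\pi$ for all $s$, then $P\in\mathcal M(2,16\beta\tau_{mix})$.

(d) A finite irreducible chain $(z_t)$ lies in $\mathcal M(0,2\tau_{hit})$. If each $z_t$ independently emits an observation $o_t$ in an arbitrary space, then $(z_t,o_t)$ lies in $\mathcal M(1,2\tau_{hit})$, where $\tau_{hit}$ refers to $(z_t)$.

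The proof is in Appendix A.

### 2.4 Oracle classes

In the *smooth setting* we assume only that $\operatorname{Var}g(x;\cdot)\le\sigma^2$ for all $x$, where $\sigma>0$. In the *mean-squared smooth setting* we also assume $\pi\|g(x;\cdot)-g(y;\cdot)\|^2\le L^2\|x-y\|^2$. These are the assumptions of [20].

### 2.5 Sample complexity measures

For a set $\mathcal C$ of chains, let $N^\epsilon(M,\mathcal C)$ be the least number of samples with which one zero-respecting algorithm succeeds for every $P\in\mathcal C$, initial law, objective and oracle. Put
$$K=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil,\qquad N_{iid}=\begin{cases}Km&\text{(smooth)},\\K\sqrt m&\text{(mean-squared smooth)}.\end{cases}$$
The quantity $N_{iid}$ is the leading term of the i.i.d. complexity [2].

## 3 Algorithm-independent Lower Bounds

The following bounds hold even if the states are revealed. They are proved in Appendix B.

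**Theorem 3.1.** *There are $c,C_0>0$ such that the following hold in both settings, for every $M$ and all $K,m\ge C_0$.*

*(1) If $H\ge8$ and $\tau\in\{0\}\cup[1,H]$, then*
$$N^\epsilon(M,\mathcal M(\tau,H))\ge c\,\big(\tau N_{iid}+H(K+m)\big).$$

*(2) Let $\pi$ be non-atomic and $\theta\ge1$. Suppose $P(s,\{s\})\ge1-1/\theta$ on a set of mass at least $C_0/m$. In the mean-squared smooth setting, suppose also that $K\ge C_0\sqrt m$. Then $N^\epsilon(M,\{P\})\ge c\,\theta N_{iid}$.*

## 4 Min-max Optimality by Amortized Mixing

We reduce optimization to the following task. In each round $i=1,\dots,T$, a function $f_i:\mathcal S\to\mathbb R^d$ with $\operatorname{Var}f_i\le1$ is presented. It may depend on everything that happened earlier. The estimator reads new samples, may evaluate $f_1,\dots,f_i$ on them, and returns $\hat\mu_i$.

For $\nu\ge1$ and $\delta\le1/2$, the estimator is *$(\nu,\delta)$-accurate* if some event $\mathcal E$ of probability at least $1-\delta$ satisfies
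$$\mathbb E\Big[1_{\mathcal E}\sum_{i=1}^T\|\hat\mu_i-\pi f_i\|^2\Big]\le T/\nu .$$

A *block* is a run of consecutive samples. We analyze estimators in the *ideal model*, where each block is stationary and independent of the past. Appendix E simulates this model on one trajectory.

The *median* of $R$ vectors is the one among them that is the center of the smallest ball containing more than half of them [13].

### 4.1 Many queries per sample

**Algorithm 1 (Whitened averaging), round $i$.** Set $\lambda=1+\ln T$, $n=\lceil C\nu(\tau+H\lambda/T)\rceil$, $q=\lceil16\ln(1600T)\rceil$ and $R=\lceil8\ln(T/\delta)\rceil$. Let $z=(f_1,\dots,f_i)$.

1. Read a block $\mathcal B_i$ of length $n$ and evaluate $z$ on it.
2. Produce $R$ candidates, each as follows.
   - Read a fresh *regression sample* $\mathcal X$, consisting of a block $\{s^0\}$ of length one and $q$ blocks of length $\lceil2H\rceil$. Let $\hat S$ be the average of $(z(s)-z(s^0))(z(s)-z(s^0))^\top$ over the $q$ blocks.
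   - Compute the lower triangular Cholesky factor $G$ of $\hat S+\lambda I=GG^\top$, with $d\times d$ submatrices $G_{jk}$. Put $(\xi_1,\dots,\xi_i)=G^{-1}z$.
   - The candidate is $\sum_{j\le i}G_{ij}\bar\xi_{ij}$, where $\bar\xi_{ij}$ is the average of $\xi_j$ over $\mathcal B_j,\dots,\mathcal B_i$.
3. Return the median of the candidates.

The function $\xi_j$ is a linear combination of $f_1,\dots,f_j$, so $\bar\xi_{ij}$ uses only recorded values. The next lemma shows that a regression sample of length $\tilde O(H)$ is enough, with no moments beyond the second.

**Lemma 4.1.** *Let $P\in\mathcal M(\tau,H)$, and let $y:\mathcal S\to\mathbb R^p$ satisfy $\pi\|y\|^2\le D$. Let $\hat\Sigma$ be the average of $yy^\top$ over $q\ge16$ independent stationary blocks of length $\ell\ge2H$. With probability at least $1-2De^{-q/16}$,*
$$V_n\big((\hat\Sigma+I)^{-1/2}y\big)\le4(H+\tau D)\qquad\text{for all }n,$$
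*where $\hat\Sigma$ is held fixed inside $V_n$.*

**Proposition 4.2.** *For $P\in\mathcal M(\tau,H)$, Algorithm 1 is $(\nu,\delta)$-accurate. It reads $O(T\log^2(T/\delta))$ blocks, of total length*
$$O\big(\tau T\nu+H\nu\log(2T)+HT\log^2(T/\delta)\big).$$

**Theorem 4.3.** *In both settings, for $M\ge8K$,*
$$N^\epsilon(M,\mathcal M(\tau,H))\le C\big(\tau N_{iid}+H(K+m)\log^3(2Km)\big).$$

This matches Theorem 3.1 up to a constant in the first term and up to logarithms in the second. For a hidden Markov model it gives $O(\epsilon^{-3})+\tilde O(\tau_{hit}\epsilon^{-2})$ under mean-squared smoothness.

*Remark 4.4.* With Proposition 2.3(a), the theorem removes $\pi_{min}$ and finiteness from the upper bound of [20]. It also gives the rate conjectured in footnote 2 there.

With $\tau=0$, it shows that the lower bounds $\tau_{hit}\epsilon^{-4}$ and $\tau_{hit}\epsilon^{-3}$ of [20, Theorem 3.1] cannot hold for every $M$ when queries may share a sample. The chain constructed there has a state of mass $O(\epsilon^2)$, so its hitting time grows as $\epsilon\to0$.

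### 4.2 One or two queries per sample

The second estimator evaluates one function per sample. It keeps a list of *anchors*, which are earlier functions whose means were estimated accurately. All its blocks have a common length $\ell$. It uses two routines.

- A *direct estimate* with accuracy $\alpha$ is the median of $R$ averages, each over $\lceil72H/(\ell\alpha^2)\rceil$ blocks.
- A *split block* for a pair $(h,h')$ draws fair signs $\omega_t$ and records
$$Y=\frac1\ell\sum_t(1+\omega_t)h(s_t),\qquad Y'=\frac1\ell\sum_t(1-\omega_t)h'(s_t).$$

Let $\mathcal U$ be the set of $d\times d$ matrices with $\|U\|_{op}\le1$ and $\|U\|_F^2\le H$. Put $a_H=(1+2\sqrt{2H})^{H^2}$ and $R=\lceil8\ln(T(a_H+2)/\delta)\rceil$.

**Algorithm 2 (Anchored averaging), round $i$.**

1. Let $c_i$ be a direct estimate of $\pi f_i$ with accuracy 1. Put $h_i=f_i-c_i$ and $h_i^\circ=h_i1\{\|h_i\|^2\le H\}$.
2. For each anchor $j$, read $\lceil C\ell^2H^3R\rceil$ pairs of split blocks for $(h_i^\circ,h_j^\circ)$. Let $\hat Q_j(U)$ be the average over the pairs of $\frac\ell2\|Y_1-Y_2-U(Y_1'-Y_2')\|^2$. Let $U_j$ be its minimizer on $\mathcal U$ of least Frobenius norm.
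3. If $\hat Q_j(U_j)\le26\tau$ for some $j$, read $\lceil236\tau\nu/\ell\rceil$ fresh split blocks for $(h_i,h_j)$ and return
$$\hat\mu_i=c_i+\operatorname{average}(Y-U_jY')+U_j(\hat\mu_j-c_j).$$
4. Otherwise, make $i$ an anchor and return a direct estimate with accuracy $(2\nu)^{-1/2}$. If this would create more than $a_H$ anchors, return zero from now on.

**Proposition 4.5.** *For $P\in\mathcal M(\tau,H)$ with $\tau\ge1$, Algorithm 2 is $(\nu,\delta)$-accurate. The number of blocks it reads is at most*
$$236\,\tau T\nu/\ell+e^{CH^2\log(2H)}(T+\nu)\,\ell^2\log(T/\delta).$$

**Theorem 4.6.** *Let $M=1$ in the smooth setting and $M=2$ in the mean-squared smooth setting. For $\tau\ge1$,*
$$N^\epsilon(M,\mathcal M(\tau,H))\le C\tau N_{iid}+e^{CH^2\log(2H)}(K+m)\log^4(2Km).$$

Letting $H$ grow slowly as $\epsilon\to0$ gives our main conclusion.

**Corollary 4.7.** *Fix $L,\Delta,\sigma>0$, and take $M$ as in Theorem 4.6.*

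*(1) For each $\theta\ge1$ there is an algorithm, depending only on $\theta,L,\Delta,\sigma,\epsilon$, with the following property. For every chain with $\tau_{mix}<\infty$ and $\tau_{ess}\le\theta$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, the algorithm succeeds on every objective and oracle with at most $C\theta N_{iid}$ samples.*

*(2) Suppose $\tau_{mix}<\infty$ and $\pi$ is non-atomic. Suppose $P$ differs by a compact operator from multiplication by $r(s)=P(s,\{s\})$. Then $\tau_{ess}=1/(1-\operatorname{ess\,sup}r)$, and for all small $\epsilon$,*
$$c\,\tau_{ess}N_{iid}\le N^\epsilon(M,\{P\})\le C\,\tau_{ess}N_{iid}.$$

Part (2) covers uniformly ergodic Metropolis chains whose proposal has bounded density with respect to a non-atomic $\pi$. For these chains, the asymptotic price of dependence is the inverse of the essential infimum of the acceptance probability.

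*Remark 4.8.* Compactness is not needed when the noise is bounded. Assume $\|g(x;s)-\nabla F(x)\|\le\sigma$ everywhere. In the mean-squared smooth setting, assume also that each $g(\cdot;s)$ is $L$-Lipschitz. Then the conclusion of part (1) holds with $\theta=3$ for every chain with $\tau_{mix}<\infty$ that has a transition density with respect to $\pi$. The proof is in Appendix E.

## 5 Proof Idea of the Upper Bounds

Averaging each of $T$ functions separately incurs a total long-run variance that can be of order $HT$. Suppose instead that the functions are orthonormal in $L^2(\pi)$. By Bessel's inequality, the second terms of (1) then add up to at most $\pi\|\phi\|^2\le H$. The total is only $\tau T+H$.

Algorithm 1 creates this situation by regularized Gram–Schmidt orthogonalization. Each query is a combination of innovations $\xi_j$ with bounded coefficients. Each innovation is averaged over all the data collected since it appeared, so its squared error decays like the inverse of its age. Summing over ages costs a factor $\log T$. The ridge parameter $\lambda\approx\log T$ removes this factor from the leading term.

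Two difficulties remain. First, later queries depend on the data used for earlier innovations. We handle this by a pathwise bound on the coefficients. Second, a short regression sample misses rare states. Lemma 4.1 downweights states of high leverage and charges their contribution to the term $\tau D$.

Algorithm 2 replaces Bessel's inequality by a packing argument. Up to a partial isometry, the slow part of a query lies in a bounded set whose dimension depends only on $H$. So all but boundedly many queries have nearly the same slow part as some anchor, and subtracting that anchor cancels it.

## 6 Limitation

The chain-by-chain lower bound covers the kernels of Corollary 4.7(2). We do not know whether $\tau_{ess}$ is the exact factor for every reversible chain. As in [20], the lower bounds concern zero-respecting algorithms. Theorem 4.3 evaluates many gradients per sample, while Theorem 4.6 has a lower-order term exponential in $H$. The best trade-off between them is open. The kernel is not allowed to depend on the iterate.

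## 7 Conclusion

The slow modes of a Markov chain can be learned from gradients alone and then cancelled for the rest of the run. The leading cost of non-convex optimization is therefore bounded in terms of the non-compact part of the transition operator. When that part vanishes, one hidden trajectory is asymptotically as useful as independent samples, up to a numerical constant.

## A Proof of Proposition 2.3

Let $\Pi f=\pi f$, $Q_t=P^t-\Pi$ and $c_t=\langle f,Q_tf\rangle_\pi$ for scalar $f$. Then
$$V_n(f)=c_0+2\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)c_t=\frac2n\sum_{j=0}^{n-1}\sum_{t=0}^jc_t-c_0 .\tag{2}$$

**(a)** We have $d(t):=\sup_s\|P^t(s,\cdot)-\pi\|_{TV}\le2^{-\lfloor t/\tau_{mix}\rfloor}$. This gives condition (i) with $2\tau_{mix}$, which also serves for (b) and (c).

The operator $Q_t$ has norm at most 2 on $L^1$ and at most $2d(t)$ on $L^\infty$. By interpolation, $\|Q_t\|\le2\sqrt{d(t)}$ on $L^2$. These bounds sum over $t\ge0$ to at most $7\tau_{mix}$. Both claims follow, with $\phi=0$.

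**(b)** Choose $t_0\ge1$ with $2\sum_{t>t_0}\|Q_t\|\le1/2$. For $1\le t\le t_0$, approximate $Q_t$ to within $\|P^t\|_{ess}+1/(4t_0)$ by a finite sum $\sum_ju_{tj}\otimes v_{tj}$. Bounded functions are dense in $L^2(\pi)$, so all $u_{tj},v_{tj}$ may be taken bounded. Then
$$2|c_t|\le\Big(2\|P^t\|_{ess}+\frac1{2t_0}\Big)\pi f^2+\sum_j\big(\pi(fu_{tj})^2+\pi(fv_{tj})^2\big).$$
Let $\phi$ list these finitely many functions. Then (2) gives (1) with $\tau=2\tau_{ess}$.

**(c)** For $t\ge2$ we have $Q_t=PQ_{t-2}P$, and $2|c_1|\le\pi f^2+\|Pf\|^2$. Hence
$$V_n(f)\le2\pi f^2+8\tau_{mix}\big(\|Pf\|^2+\|P^*f\|^2\big).$$
Let $p\le\beta$ be the transition density. Then $Pf=\pi(f\phi_1)$ and $P^*f=\pi(f\phi_2)$, where $\phi_1(s)=p(\cdot,s)$ and $\phi_2(s)=p(s,\cdot)$. Each has squared $L^2(\pi)$ norm at most $\beta$ almost surely. Take $\phi=\sqrt{8\tau_{mix}}\,(\phi_1,\phi_2)$.

**(d)** Let $\zeta$ be the hitting time of an independent target drawn from $\pi$. The chain is stationary from time $\zeta$ on. Shifting a time window by $\zeta$ changes the number of visits to any set by at most $\zeta$. Since $\mathbb E\zeta\le\tau_{hit}$, condition (i) follows.

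Fix $s$ and let $u(v)=\mathbb E_v\inf\{t\ge0:z_t=s\}$. Then $(I-P)u=1-1_s/\pi(s)$. For $f=1_s$, telescoping gives
$$\sum_{t\le j}c_t=\pi(s)^2P^{j+1}u(s)\le\pi(s)^2\tau_{hit}.$$
By (2), $V_n(1_s)\le2\pi(s)^2\tau_{hit}$. Write the nonnegative quadratic form $V_n$ as $\|\sum_sf(s)w_s\|^2$ and take $\phi(s)=w_s/\pi(s)$.

With emissions, (i) is inherited from $(z_t)$. Conditional independence gives $V_n(f)=V_n(\mathbb E[f|z])+\mathbb E\operatorname{Var}(f|z)$, which yields (1) with $\tau=1$. ∎

## B Proof of Theorem 3.1

Let $\operatorname{prog}(x)$ be the largest $i$ with $|x_i|>1/2$, or 0 if there is none. By [6] and [2, Lemma 2], for each $D$ there is $F_D:\mathbb R^D\to\mathbb R$ with these properties:

- $F_D(0)-\inf F_D\le12D$.
- $\nabla F_D$ is 152-Lipschitz, and $\|\nabla F_D\|_\infty\le23$.
- $\nabla_iF_D(x)=0$ for $i>\operatorname{prog}(x)+1$.
- $\|\nabla F_D(x)\|>1$ whenever $x_D=0$.

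**Lemma B.1.** *Let $A_0,A_1$ be disjoint sets, each of mass $p\ge46^2\epsilon^2/\sigma^2$, on which $P(s,\{s\})\ge1-1/\theta$. Put $\lambda=304\epsilon/L$ in the smooth setting and $\lambda=600\epsilon/(L\sqrt p)$ in the mean-squared smooth setting. If $D=\lfloor\Delta/(24\epsilon\lambda)\rfloor\ge2$, then $N^\epsilon(M,\{P\})>\theta(D-1)/(4p)$.*

*Proof.* Define
$$n_i(x)=\Big(1-2\max_{k\ge i}|x_k|\Big)_+\nabla_iF_D(x),\qquad g_i(x;s)=\nabla_iF_D(x)+n_i(x)\Big(\frac{1\{s\in A_{i\bmod2}\}}p-1\Big).$$
Each $n_i$ is 198-Lipschitz and vanishes unless $i=\operatorname{prog}(x)+1$. So $g$ is unbiased, its variance is at most $23^2/p$, and, since $p\le1/2$,
$$\pi\|g(x;\cdot)-g(y;\cdot)\|^2\le\Big(152^2+\frac{2\cdot198^2}p\Big)\|x-y\|^2\le\frac{300^2}p\|x-y\|^2 .$$
The objective $2\epsilon\lambda F_D(x/\lambda)$ with oracle $2\epsilon g(x/\lambda;s)$ is therefore admissible.

Suppose $x$ is supported on the first $k$ coordinates. Then so is $g(x;s)$, except that coordinate $k+1$ may be nonzero when $s\in A_{(k+1)\bmod2}$. Reaching coordinate $D$ thus requires at least $D-1$ times $t$ with $s_t\in A_0\cup A_1$ and $s_{t+1}\ne s_t$.

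From a stationary start, the expected number of such times among $N$ samples is at most $2pN/\theta$. If $N\le\theta(D-1)/(4p)$, then $\hat x_D=0$ with probability at least $1/2$. On that event the gradient norm exceeds $2\epsilon$. ∎

**Part (2).** Since $\pi$ is non-atomic, we can choose $A_0,A_1$ with $p=46^2\epsilon^2/\sigma^2\asymp1/m$. Then $D\asymp K$ in the smooth setting and $D\asymp K/\sqrt m$ in the other. For large $C_0$ we have $D\ge2$, and Lemma B.1 applies.

**Part (1).** We bound each of the three terms separately, using chains $P=(1-1/\theta)I+\Pi/\theta$. They satisfy $V_n(f)\le(2\theta-1)\pi f^2$, and condition (i) holds with $\theta$.

*The term $\tau N_{iid}$.* For $\tau\ge1$, take $\pi$ uniform on $[0,1]$ and $\theta=(\tau+1)/2$, and apply part (2). In the excluded case $K<C_0\sqrt m$ we have $\tau N_{iid}\le C_0Hm$, so the third term suffices.

*The term $HK$.* Take two states, each of mass at least $1/4$, and $\theta=H/8$. The features $\phi(s)=\sqrt{2\theta/\pi(s)}\,e_s$ show that $P\in\mathcal M(0,H)$. For uniform $\pi$, Lemma B.1 with $p=1/2$ gives $\Omega(HK)$.

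*The term $Hm$.* Use the same two-state chains on $\{\pm1\}$, with $\pi_\pm(1)=1/2\pm\gamma$ and $\gamma=2\epsilon/\sigma\le1/4$. Let $g(x;s)=Lx-\sigma s$. Then $\nabla F_\pm(x)=Lx\mp4\epsilon$, and both instances are admissible.

From a common starting state, convexity bounds the Kullback–Leibler divergence between the two trajectories by $N\,\mathrm{KL}(\pi_+\|\pi_-)/\theta\le22\gamma^2N/\theta$. If $N\le\theta/(44\gamma^2)$, their total variation distance is at most $1/2$. Since $|\nabla F_+|+|\nabla F_-|\ge8\epsilon$ everywhere, one instance has expected gradient norm at least $2\epsilon$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 4.1

Assume $\tau>0$. The case $\tau=0$ follows by letting $\tau\downarrow0$.

**Step 1: downweighting.** We use a reweighting in the spirit of [7]. For $A\succeq I$, put
$$a_A(s)=\frac1{\max\{1,(\tau/H)\,y(s)^\top A^{-1}y(s)\}}.$$
The map $A\mapsto I+\pi(a_Ayy^\top)$ is continuous and order preserving. Its iterates from $I+\pi(yy^\top)$ decrease and stay above $I$, so they converge to a fixed point $A$.

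Put $a=a_A$, $w=A^{-1/2}y$, $b=\sqrt a\,w$ and $B=\pi(bb^\top)$. Then
$$B=I-A^{-1}\preceq I,\qquad\operatorname{tr}B\le\pi\|w\|^2\le D,\qquad\tau\|b\|^2\le H,\qquad\frac1a\le1+\frac\tau H\|w\|^2 .$$

Since $B\preceq I$, Cauchy–Schwarz gives $\|\pi(bh)\|^2\le\pi h^2$ for every scalar $h$. For scalar $\psi\in L^2(\pi)$, inequality (1) therefore gives
$$V_n(\psi b)\le\tau\,\pi(\psi^2\|b\|^2)+\sum_k\pi(\psi^2\phi_k^2)\le2H\,\pi\psi^2 .\tag{3}$$
Taking $\psi=a^{-1/2}$ gives $V_n(w)\le2(H+\tau D)$.

**Step 2: a matrix lower tail.** Let $W_k$ be the average of $bb^\top$ over block $k$, and put $X_k=B-W_k$. Then $\mathbb EX_k=0$ and $X_k\preceq I$. By (3) with $\psi=\langle u,b\rangle$,
$$u^\top(\mathbb EX_k^2)u=V_\ell(\langle u,b\rangle b)/\ell\le u^\top Bu .$$
Since $e^x\le1+x+x^2$ for $x\le1$, we get $\log\mathbb Ee^{X_k/4}\preceq B/16$.

Let $X=\sum_kX_k$. The inequality $\mathbb E\operatorname{tr}e^{X/4}\le\operatorname{tr}\exp(\sum_k\log\mathbb Ee^{X_k/4})$ of [22, Lemma 3.4] gives, as in [14],
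$$\mathbb E\operatorname{tr}(e^{X/4}-I-X/4)\le\operatorname{tr}(e^{qB/16}-I)\le De^{q/16}.$$
The last step uses convexity and $0\preceq B\preceq I$. The trace on the left is nonnegative. It is at least $e^{q/8}/2$ when $\lambda_{max}(X)>q/2$. Hence $X\preceq(q/2)I$ with probability at least $1-2De^{-q/16}$.

**Step 3: comparison.** On that event, since $a\le1$,
$$A^{-1/2}(\hat\Sigma+I)A^{-1/2}\succeq\frac1q\sum_kW_k+A^{-1}\succeq\frac I2 .$$
Thus $(\hat\Sigma+I)^{-1}\preceq2A^{-1}$. There is a matrix $\Gamma_n\succeq0$ with $V_n(Uy)=\operatorname{tr}(U^\top U\Gamma_n)$ for all $U$. So $V_n((\hat\Sigma+I)^{-1/2}y)\le2V_n(w)\le4(H+\tau D)$. ∎

### C.2 Proof of Proposition 4.2

We use the following property of the median.

**(M)** *If $R$ independent vectors each lie within $\rho$ of $\mu$ with probability at least $3/4$, then their median lies within $3\rho$ of $\mu$ with probability at least $1-e^{-R/8}$.*

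Indeed, by Hoeffding's inequality, more than half of them lie within $\rho$ of $\mu$ with that probability. The median's ball then has radius at most $2\rho$ and contains one of these vectors.

**A reference sample.** For the analysis, draw one regression sample $\mathcal X$ independent of the entire run, and compute $G$ and the $\xi_j$ from it. Cholesky factors of leading submatrices are nested. So $\xi_j$ depends only on $\mathcal X,f_1,\dots,f_j$, and not on the current round.

Let $\mathcal H_i$ be the history up to and including $\mathcal B_i$. Given $\mathcal H_i$, the errors of the $R$ candidates are independent copies of
$$e_i=\sum_{j\le i}G_{ij}\zeta_{ij},\qquad\zeta_{ij}=\bar\xi_{ij}-\pi\xi_j .$$

**Good events.** Put $\kappa=4H+160\tau T/\lambda$ and $\mathcal G_i=\{\sum_{j\le i}V_n(\xi_j)\le\kappa\}$. These events decrease in $i$, so
$$\sum_{j\le T}1_{\mathcal G_j}V_n(\xi_j)\le\kappa .\tag{4}$$

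Condition on $\mathcal H_i$ and let $y=(z-z(s^0))/\sqrt\lambda$. By Markov's inequality, $\pi\|y\|^2\le40T/\lambda$ with probability at least $0.95$. We have $GG^\top=\lambda(\hat\Sigma+I)$, and $V_n$ ignores additive constants. Hence
$$\sum_{j\le i}V_n(\xi_j)=V_n\big((\hat\Sigma+I)^{-1/2}y\big).$$
Lemma 4.1 and the choice of $q$ give $\mathbb P(\mathcal G_i\mid\mathcal H_i)\ge0.9$.

Also $\mathbb E[\operatorname{tr}\hat S_{ii}\mid\mathcal H_i]\le2$. So $\|\hat S_{ii}\|\le40$ with conditional probability at least $0.95$.

**A pathwise bound.** The matrix $G_{ii}G_{ii}^\top$ is a Schur complement of $\hat S+\lambda I$, so it is at least $\lambda I$. Since $\sum_{j\le i}G_{ij}G_{ij}^\top=\hat S_{ii}+\lambda I$, we obtain
$$\sum_{j<i}G_{ij}G_{ij}^\top\preceq\hat S_{ii},\qquad G_{ii}G_{ii}^\top\preceq\hat S_{ii}+\lambda I .$$
On $\mathcal G_i\cap\{\|\hat S_{ii}\|\le40\}$, it follows that
$$\|e_i\|^2\le Z_i:=2\lambda1_{\mathcal G_i}\|\zeta_{ii}\|^2+80\sum_{j\le i}1_{\mathcal G_j}\|\zeta_{ij}\|^2 .$$
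By Markov's inequality, $\|e_i\|^2\le10\,\mathbb E[Z_i\mid\mathcal H_i]$ with conditional probability at least $1-0.1-0.05-0.1=3/4$. By (M) and a union bound, there is an event $\mathcal E$ of probability at least $1-\delta$ on which
$$\|\hat\mu_i-\pi f_i\|^2\le90\,\mathbb E[Z_i\mid\mathcal H_i]\qquad\text{for all }i .$$

**Summation.** The blocks $\mathcal B_j,\dots,\mathcal B_i$ are i.i.d. and independent of $(\mathcal X,f_1,\dots,f_j)$, which determines $\xi_j$ and $\mathcal G_j$. Therefore
$$\mathbb E\big[1_{\mathcal G_j}\|\zeta_{ij}\|^2\big]=\frac{\mathbb E[1_{\mathcal G_j}V_n(\xi_j)]}{n(i-j+1)} .$$
Using $\sum_{k\le T}1/k\le\lambda$ and (4),
$$\sum_i\mathbb EZ_i\le\frac{82\lambda\kappa}n=\frac{82(4H\lambda+160\tau T)}n\le\frac T{90\nu}$$
when the constant in $n$ is large enough.

The algorithm reads $T(1+R(q+1))$ blocks, of total length $Tn+TR(1+q\lceil2H\rceil)$. This gives the stated cost. ∎

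## D Analysis of Algorithm 2

We prove Proposition 4.5.

**Direct estimates.** By (1) and Cauchy–Schwarz, $V_\ell(f_i)\le\tau+H\le2H$. Each average in a direct estimate thus has variance at most $\alpha^2/36$. By Chebyshev's inequality and (M), the estimate has error at most $\alpha$ with probability at least $1-e^{-R/8}$. When Step 1 succeeds, $\pi\|h_i\|^2\le2$.

**Split blocks.** We have
$$Y-UY'=\frac1\ell\sum_t(h-Uh')(s_t)+\frac1\ell\sum_t\omega_t(h+Uh')(s_t).$$
Its mean is $\pi(h-Uh')$. Its variance is $Q(h,h';U)/\ell$, where
$$Q(h,h';U)=V_\ell(h-Uh')+\pi\|h+Uh'\|^2 .$$

**Accuracy of the tests.** In Step 2, put $W=\sqrt{\ell/2}\,(Y_1-Y_2)$ and define $W'$ likewise. Both have squared norm at most $8\ell H$, and $\mathbb E\|W-UW'\|^2=Q(h_i^\circ,h_j^\circ;U)$.

The quantity $\|W-UW'\|^2$ is the inner product of
$$(\|W\|^2,\ WW'^\top,\ W'W'^\top)\qquad\text{and}\qquad(1,\ -2U,\ U^\top U).$$
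The first vector has norm $O(\ell H)$, and the second has norm $O(\sqrt H)$ on $\mathcal U$.

We use Hoeffding's inequality in Hilbert space [17]: an average of $k$ independent centered vectors of norm at most $\beta$ has norm above $x$ with probability at most $2e^{-kx^2/(2\beta^2)}$. It shows that, with probability at least $1-e^{-R/8}$,
$$\sup_{U\in\mathcal U}\big|\hat Q_j(U)-Q(h_i^\circ,h_j^\circ;U)\big|\le1 .$$

Let $\mathcal E$ be the event that all direct estimates and all tests are accurate. There are at most $T(a_H+2)$ of them, so $\mathbb P(\mathcal E)\ge1-\delta$.

**Accuracy of Step 3.** Condition on the history before the fresh blocks are read, and suppose no failure has occurred so far. Then $Q(h_i^\circ,h_j^\circ;U_j)\le27\tau$.

The tails $u_i=h_i-h_i^\circ$ satisfy $\pi\|u_i\|^2\le2$ and $\pi\|u_i\|\le2/\sqrt H$. Thus $\|\pi((u_i-U_ju_j)\phi^\top)\|_F\le4$, and (1) gives
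$$Q(u_i,u_j;U_j)\le8\tau+16+8\le32\tau .$$
Since $Q$ is a nonnegative quadratic form in the pair of functions, $Q(h_i,h_j;U_j)\le2(27+32)\tau=118\tau$.

The fresh average therefore has variance at most $1/(2\nu)$. The bias of $\hat\mu_i$ is $U_j(\hat\mu_j-\pi f_j)$, whose squared norm is at most $1/(2\nu)$. Together with the accuracy of Step 4, this gives $\mathbb E[1_{\mathcal E}\|\hat\mu_i-\pi f_i\|^2]\le1/\nu$, provided the anchor limit is not exceeded on $\mathcal E$.

**The number of anchors.** The operator $f\mapsto\pi(f\phi)$ has squared Hilbert–Schmidt norm at most $H$. So only $k\le H$ of its singular values exceed 1. Apply its top $k$ singular components to each coordinate of $h$, and call the result $S(h)\in\mathbb R^{d\times k}$. Then
$$V_\ell(h)\le(\tau+1)\pi\|h\|^2+\|S(h)\|_F^2,\qquad S(Uh)=US(h),\qquad\|S(h_i^\circ)\|_F^2\le2H .$$

Take polar decompositions $S(h_i^\circ)=O_i\Lambda_i$, where $\Lambda_i\in\mathbb R^{k\times k}$ and $O_i$ is a partial isometry with $O_i^\top O_i\Lambda_i=\Lambda_i$.

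Suppose $\|\Lambda_i-\Lambda_j\|_F\le1$ for some anchor $j$. The matrix $U=O_iO_j^\top$ is a contraction of rank at most $k$, so it lies in $\mathcal U$. Moreover $S(h_i^\circ-Uh_j^\circ)=O_i(\Lambda_i-\Lambda_j)$. Hence
$$Q(h_i^\circ,h_j^\circ;U)\le8(\tau+1)+1+8\le25\tau ,$$
and on $\mathcal E$ the test accepts $j$.

On $\mathcal E$, the matrices $\Lambda_j$ of the anchors are therefore more than 1 apart. They lie in a ball of radius $\sqrt{2H}$ in $\mathbb R^{k^2}$. By comparing volumes, there are at most $a_H$ of them.

**Cost.** Over the whole run, the four steps read at most
$$TR\lceil72H/\ell\rceil,\qquad O(Ta_H\ell^2H^3R),\qquad T\lceil236\tau\nu/\ell\rceil,\qquad a_HR\lceil144H\nu/\ell\rceil$$
blocks, respectively. Their sum has the stated form. ∎

## E Proofs of Theorems 4.3 and 4.6 and Their Consequences

### E.1 Simulating the ideal model

Let $t=\lceil4H\rceil$ and $\bar P=t^{-1}\sum_{u=1}^tP^u$. By condition (i), every row of $\bar P$ is within $1/4$ of $\pi$. Any two rows are then within $1/2$, so every row of $\bar P^r$ is within $2^{-r}$ of $\pi$.

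Before each block, advance the chain by a sum of $r$ independent uniform elements of $\{1,\dots,t\}$, and then forget these numbers. Couple the blocks one at a time with ideal blocks. A run with at most $B$ blocks then differs from the ideal run with probability at most $B2^{-r}$. It uses at most $Brt$ extra samples.

### E.2 The outer loop

Set $T=8K$, $\eta=\epsilon/(2L)$ and $x_0=0$. Given an estimate $v_t$ of $\nabla F(x_t)$, let $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$. Output a uniformly random one of $x_0,\dots,x_{T-1}$.

Smoothness and the inequality $\langle u,v/\|v\|\rangle\ge\|u\|-2\|v-u\|$ give
$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\frac\epsilon2+\frac2T\sum_{t<T}\|v_t-\nabla F(x_t)\| .$$
In every run, $\|\nabla F(x_t)\|\le\sqrt{2L\Delta}+T\epsilon/2\le T\epsilon$.

Choose $r$ with $B2^{-r}\le1/(8T)$. It then suffices to find, in the ideal model, an event $\mathcal E$ with
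$$\mathbb P(\mathcal E^c)\le\frac1{8T},\qquad\mathbb E\Big[\frac{1_{\mathcal E}}T\sum_{t<T}\|v_t-\nabla F(x_t)\|\Big]\le\frac\epsilon8 .\tag{5}$$
Indeed, (5) bounds the expected gradient norm in the real run by $\epsilon/2+\epsilon/4+\epsilon/8+\epsilon/8=\epsilon$.

**Smooth setting.** Give the queries $g(x_t;\cdot)/\sigma$ to one estimator with $\nu=64m$ and $\delta=1/(8T)$. Then (5) follows by Cauchy–Schwarz.

**Mean-squared smooth setting.** Let $J=\lceil\log_4m\rceil$ and $t_l=2^l\lfloor t/2^l\rfloor$. Then
$$g(x_t;\cdot)=g(x_{t_J};\cdot)+\sum_{l<J}\big(g(x_{t_l};\cdot)-g(x_{t_{l+1}};\cdot)\big).$$
Call the first term level $J$ and the $l$-th summand level $l$. Level $l$ has variance at most $4^l\epsilon^2$, and it changes only when $2^l$ divides $t$.

Give level $l$, divided by $2^l\epsilon$, to its own estimator, with
$$T_l=\lceil T/2^l\rceil,\qquad\nu_l=10^4\cdot4^l\,2^{(J-l)/2},\qquad\delta=\frac1{8T(J+1)} .$$
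Let $v_t$ be the sum of the current rescaled answers, and let $\mathcal E$ be the intersection of the estimators' events.

Each answer is used at most $\min\{2^l,T\}$ times, and $T_l\min\{2^l,T\}\le2T$. So level $l$ contributes at most
$$\sqrt{2\cdot4^l\epsilon^2/\nu_l}=\frac{\sqrt2}{100}\,2^{-(J-l)/4}\epsilon$$
to the expectation in (5). These contributions sum to less than $\epsilon/8$. Summing geometric series also gives
$$\sum_lT_l\nu_l=O(K\sqrt m+m),\qquad\sum_l(T_l+\nu_l)=O(K+m).$$

**The methods are zero-respecting.** Suppose a coordinate has vanished in every gradient observed so far. In Algorithm 1, the corresponding rows of $\hat S$ vanish, so those rows of $G$ have only their diagonal entry. In Algorithm 2, the corresponding row of $U_j$ vanishes, because zeroing it preserves feasibility and does not increase $\hat Q_j$. In both cases that coordinate of the estimate is zero.

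### E.3 Counting samples

*Proof of Theorem 4.3.* Use Algorithm 1. It queries only iterates, so $M=8K$ suffices. It reads $B=O((K+m)\log^2(2Km))$ blocks, so we may take $r=O(\log(2Km))$. Add the $Br\lceil4H\rceil$ discarded samples to the lengths in Proposition 4.2, and use $\tau m\le Hm$. ∎

*Proof of Theorem 4.6.* Use Algorithm 2. One function evaluation needs one gradient in the smooth setting and at most two in the mean-squared smooth setting. Take
$$r=\big\lceil C'(H^2\log(2H)+\log(2Km))\big\rceil,\qquad\ell=r\lceil4H\rceil .$$
By Proposition 4.5, $B\le e^{O(H^2\log(2H))}(2Km)^{O(1)}r^2$, with constants independent of $C'$. So $B2^{-r}\le1/(8T)$ when $C'$ is large. The run uses at most $2\ell B$ samples, and Proposition 4.5 gives the stated bound. ∎

### E.4 Asymptotic consequences

*Proof of Corollary 4.7.* For part (1), apply Theorem 4.6 with $\tau=2\theta$ and $H=\max\{2\theta,(\log(1/\epsilon))^{1/3}\}$. The second term of the bound is $\epsilon^{-2-o(1)}=o(N_{iid})$. By Proposition 2.3(b), each chain in the statement lies in $\mathcal M(\tau,H)$ once $\epsilon$ is small.

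For part (2), $P^t$ differs from multiplication by $r^t$ by a compact operator. On a non-atomic space, the essential norm of this multiplication operator is $(\operatorname{ess\,sup}r)^t$. This gives the formula for $\tau_{ess}$, and part (1) gives the upper bound.

For the lower bound, put $\theta=\max\{1,\tau_{ess}/2\}$. The set $\{r\ge1-1/\theta\}$ has positive mass, so Theorem 3.1(2) applies for small $\epsilon$. ∎

*Proof of Remark 4.8.* Take $t_0$ as in the proof of Proposition 2.3(b). For $1\le t\le t_0$, approximate the density of $Q_t$ in $L^1(\pi\otimes\pi)$, to within $1/(2t_0)$, by a finite sum of products of bounded functions. By (2), there is a bounded $\phi$ such that
$$V_n(h)\le3\sup\|h\|^2+\|\pi(h\phi^\top)\|_F^2$$
for all $n$ and all bounded vector-valued $h$.

Under the assumptions of the remark, every query satisfies $\sup\|f_i-\pi f_i\|\le1$. Appendix D applies (1) in two ways. It applies it to $f_i-\pi f_i$, bounding the first term by $\tau$. It also applies it to functions that are now bounded by 4, bounding the first term by $8\tau$. The inequality above supplies both bounds with $\tau=6$. The rest of the proof is unchanged. ∎
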